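\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem*{known}{Theorem}
\newcommand{\dgm}{\operatorname{dgm}}
\newcommand{\pers}{\operatorname{pers}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Persistence Diagram Estimation :\\ Plug-in Approaches Suffice Only up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The persistence diagram of a noisy signal is usually estimated by denoising the signal and taking the diagram of the result. Estimators based on image persistence are known to succeed where particular plug-in estimators fail. We ask whether they can succeed where all plug-in estimators fail. For diagrams of degree one and the $1$-Wasserstein distance, we prove that this happens exactly in dimensions $d\geq4$. In these dimensions there is a continuous signal with an empty diagram at which the error of every uniformly consistent plug-in estimator tends to infinity, whether its output is smooth, piecewise linear or semialgebraic. Image persistence recovers this diagram exactly, with probability tending to one. The signal can have any Hölder regularity $0<\alpha<d-4$, and the divergence is then polynomial. For $d\leq3$, we construct a plug-in estimator that satisfies the same oracle inequality as image persistence.
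\end{abstract}

\section*{Introduction}
The persistence diagram of a function records the levels at which the components, loops and cavities of its sublevel sets appear and disappear. When the function is observed with noise, most methods first estimate it and then compute the diagram of the estimate. This paper asks whether anything is necessarily lost in doing so.

For the bottleneck distance and continuous signals, little is lost. The stability theorem \citep{CSEH} transfers sup-norm rates to diagrams, and \citet{BCKL} use it in regression over Hölder classes. However, the bottleneck distance does not count spurious features. \citet{Fasy} deal with these by discarding the points near the diagonal. What remains is in general no longer presented as the diagram of an estimate of the signal.

\citet{BMT} estimate the persistence module directly, through the images of maps between homology groups of estimated level sets. \citet{Henneuse24b} argues that one should move beyond plug-in approaches. The histogram is minimax for piecewise Hölder signals whose discontinuities have positive reach \citep{Henneuse24a}, but it is inconsistent under a $\mu$-reach assumption. For piecewise constant signals under that assumption, he obtains parametric rates with image persistence \citep{CSEHM}. This separates image persistence from one plug-in estimator, and leaves open whether a better denoiser would always do as well.

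There are many candidates for such a denoiser. The taut string controls the number of modes in dimension one \citep{DK}. On surfaces, all short-lived features can be removed by a small perturbation of the function \citep{EMP,BLW}. In higher dimensions one may penalize total persistence \citep{Hacquard}, and \citet{Dagdelen} compare the effects of several denoisers on the diagrams of three-dimensional images. The closest negative results we know of are computational: it is NP-hard to decide whether an image in homology is realized by a subcomplex of a given complex \citep{AL}, even in $\R^3$ \citep{ABDGL}. They do not constrain a procedure with unlimited time and resolution.

\medskip
We work in the Gaussian white noise model
$$dY_x=f(x)\,dx+\theta\,dW_x,\qquad x\in[0,1]^d,$$
with $d\geq2$ and $0<\theta\leq1/2$. The signal belongs to a known class $\Sigma$. This is either a Hölder ball $\Sigma(\alpha,L)$, with $\alpha>0$, or the set $\Sigma(\omega)$ of functions with a given modulus of continuity $\omega$. The target is $\dgm(f)$, the persistence diagram \emph{in degree one} of the sublevel sets of $f$, over an arbitrary field. The loss is the $1$-Wasserstein distance $d_W$. It charges for every spurious loop, and it is the distance that controls Betti curves and other linear summaries of diagrams \citep{ST}.

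We must say what a plug-in estimator may output. A compact set $K\subset\R^d$ is called \textbf{regular} if each of its neighborhoods contains a compact smooth $d$-dimensional submanifold $X\supset K$ such that $K\subset X$ is a homotopy equivalence. A bounded $q$-tame function $g$ is called \textbf{regular} if almost every level $\lambda$ satisfies the following conditions.
\begin{itemize}
\item \textbf{A1.} The set $\{g\leq\lambda\}$ is regular.
\item \textbf{A2.} For all $s<t$ close enough to $\lambda$, the map $H_1(\{g\leq s\})\to H_1(\{g\leq t\})$ is an isomorphism.
\end{itemize}
A \textbf{plug-in estimator} is $\dgm(\widehat f)$, where $\widehat f$ is any estimator whose values are regular functions. Compact polyhedra, semialgebraic sets and manifolds with corners are regular, by the usual theory of regular neighborhoods \citep{Hirsch,Durfee}. So lower semicontinuous semialgebraic functions are regular and, by Sard's theorem, so are functions of class $C^d$. This includes histograms, splines, finite elements, ReLU networks and smooth kernel estimators. Their size, their tuning and the time spent computing them are unrestricted.

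\subsection*{Contribution}
Our main result is that, from dimension four on, no plug-in estimator can estimate both a signal and its diagram.

\begin{thm}\label{th:neg}
Let $d\geq4$. There is a continuous $f:[0,1]^d\to\R$ with $\dgm(f)=\emptyset$ such that, for every plug-in estimator, as $\theta\to0$,
$$\|\widehat f-f\|_\infty\xrightarrow{\ \mathbb P\ }0\qquad\text{implies}\qquad d_W\big(\dgm(\widehat f),\dgm(f)\big)\xrightarrow{\ \mathbb P\ }+\infty .$$
If $0<\alpha<d-4$ and $L>0$, one can take $f\in\Sigma(\alpha,L)$, and there are $c,\delta_0>0$ such that every regular $g$ with $\|g-f\|_\infty\leq\delta\leq\delta_0$ satisfies
\begin{equation}\label{eq:main}
d_W\big(\dgm(g),\dgm(f)\big)\geq c\,\frac{\delta^{1-d/\alpha}}{\log^2(1/\delta)} .
\end{equation}
\end{thm}

The diagram of such a signal is nevertheless easy to estimate. Write
$$\pers(f)=\sum_{(a,b)\in\dgm(f)}(b-a),\qquad \pers_\eps(f)=\sum_{(a,b)\in\dgm(f)}\min(b-a,\eps).$$
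Section \ref{sec:proc} defines a sup-norm confidence radius $\eps=\eps(\theta)\to0$, an image persistence estimator $\widehat{\dgm(f)}$ and a regular estimator $\widetilde f$.

\begin{thm}\label{th:pos}
Let $f\in\Sigma$ with $\pers(f)<\infty$. The following holds with probability at least $1-\theta$.
\begin{itemize}
\item[(i)] In every dimension, $d_W\big(\widehat{\dgm(f)},\dgm(f)\big)\leq2\pers_\eps(f)$.
\item[(ii)] If $d\leq3$, or if $\Sigma=\Sigma(\alpha,L)$ with $\alpha>d$, then
$$\|\widetilde f-f\|_\infty\leq3\eps\qquad\text{and}\qquad d_W\big(\dgm(\widetilde f),\dgm(f)\big)\leq6\pers_\eps(f).$$
\end{itemize}
\end{thm}

In particular, at the signals of Theorem \ref{th:neg}, image persistence makes no error with probability at least $1-\theta$. Part (i) is a short consequence of stability, in the spirit of \citet{BMT}. The substantial part of Theorem \ref{th:pos} is the case $d=3$.

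Both theorems come from a question of approximation: is a continuous function $f$ a uniform limit of regular functions whose total persistence is at most $\pers(f)$? For $d=3$ we show that it is, using normal surfaces. For $d=4$ the obstruction is the difference between topological and smooth $4$-manifolds. For $d\geq5$ it comes from the fundamental group, through a self-similar construction based on Thompson's group.

Section \ref{sec:back} collects the results we use from the literature. Section \ref{sec:proc} defines the estimators and Section \ref{sec:proofs} proves the theorems. Two lemmas of differential topology are proved in the appendix.

\section{Background}\label{sec:back}
\subsection{Persistent homology}
We refer to \citet{CdSGO} for the facts in this subsection. Homology is singular, with coefficients in a fixed field unless stated otherwise, and $\cF_\lambda=\{f\leq\lambda\}$. A function is $q$-tame if the maps $H_1(\cF_s)\to H_1(\cF_t)$, $s<t$, have finite rank. Continuous functions on the cube are $q$-tame. The diagram of a bounded $q$-tame function on the cube is a multiset of points $(a,b)$ with $a<b<\infty$, and $b-a$ is the lifetime of such a point. The diagram is empty when all the maps above vanish.

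Let $\beta_f(\lambda)$ be the number of points of $\dgm(f)$ with $a<\lambda<b$. For $\eta>0$, it bounds the rank of $H_1(\cF_{\lambda-\eta})\to H_1(\cF_{\lambda+\eta})$ from above. We have $\pers(f)=\int\beta_f$. Hence, by \textbf{A2}, a regular function satisfies
\begin{equation}\label{eq:betti}
\pers(g)=\int_\R\dim H_1(\{g\leq\lambda\})\,d\lambda .
\end{equation}

\begin{defi}
In a partial matching between two diagrams, a matched pair $p,p'$ costs $\|p-p'\|_\infty$ and an unmatched point costs half its lifetime. The \textbf{$1$-Wasserstein distance} $d_W$ is the infimum of the total cost.
\end{defi}
Thus $d_W(\dgm(g),\emptyset)=\pers(g)/2$.

\begin{known}[sup-norm stability]
If $f$ and $g$ are $q$-tame and $\|f-g\|_\infty\leq\delta$, their diagrams admit a partial matching in which matched points are at distance at most $\delta$ and unmatched points have lifetime at most $2\delta$.
\end{known}

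We often use the following consequence of the Mayer--Vietoris sequence. If two spaces are glued along a path-connected collared subspace, their first homology groups generate that of the union.

\subsection{Normal surfaces}
A properly embedded surface in a triangulated $3$-manifold is \textbf{normal} if it meets each tetrahedron in disjoint triangles and quadrilaterals, with corners on distinct edges. Such a surface cuts each tetrahedron into pieces. All but at most six of them are product regions between two parallel triangles or two parallel quadrilaterals. We use the normalization procedure of Kneser and Haken \citep[see][Section 3.3]{Matveev}.

\begin{known}[normalization]
A compact properly embedded surface in general position in a compact triangulated $3$-manifold can be turned into a normal surface, possibly empty, by finitely many moves of the following kinds:
\begin{itemize}
\item an isotopy;
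\item a surgery along a disc whose interior misses the surface, and whose boundary is either a circle in the surface or the union of an arc in the surface and an arc in the boundary of the manifold;
\item the deletion of a sphere or a disc that cuts off a ball containing no other part of the surface.
\end{itemize}
The moves take place away from the vertices, and none increases the number of intersections with any edge.
\end{known}

\subsection{Four-manifolds}
A K3 surface is a closed, smooth, simply connected spin $4$-manifold with Euler characteristic $\chi=24$ and signature $\sigma=-16$.

\begin{known}[\citealp{Casson,Freedman}]
A K3 surface contains an open set $U$ that is homeomorphic to $S^2\times\R^2$, embeds smoothly in $\R^4$, and whose core sphere $S^2\times\{0\}$ is nonzero in the rational homology of the K3 surface.
\end{known}

This is the usual first step in the construction of an exotic $\R^4$ \citep[see][Chapter 9]{GS}. Casson represents a hyperbolic summand of the intersection form by a $4$-ball with two Casson handles attached along a $0$-framed Hopf link. The set $U$ is the interior of the union of the ball and one handle. A Casson handle embeds smoothly in the standard $2$-handle, preserving the attaching region, so $U$ embeds in $S^2\times D^2\subset\R^4$. By Freedman's theorem a Casson handle is homeomorphic to an open $2$-handle, which gives the homeomorphism.

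\begin{known}[\citealp{Donaldson,Furuta}]
A closed, connected, smooth spin $4$-manifold with $\sigma\neq0$ has second Betti number $b_2\geq\frac{10}{8}|\sigma|+2$.
\end{known}
Donaldson's theorem excludes definite intersection forms, and Furuta's treats indefinite ones. Neither assumes anything about the fundamental group.

\section{Procedure description}\label{sec:proc}
Both estimators start from a standard confidence band.

\medskip\noindent\textbf{Step 1 : pilot estimation.} Divide $[0,1]^d$ into cubes of side $h$. For $\Sigma(\alpha,L)$, take $h\asymp(\theta^2\log(1/\theta))^{1/(2\alpha+d)}$ and project the observation, on each cube, onto the polynomials of degree less than $\alpha$. For $\Sigma(\omega)$, take $h\asymp\theta^{1/d}$ and project onto the constants. Round the coefficients, in an orthonormal basis, to multiples of $\theta$, and take the smallest value on common faces. The result $\overline f$ is lower semicontinuous and semialgebraic, and it ranges over a countable set.

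The bias is $O(Lh^\alpha)$, respectively at most $\omega(\sqrt dh)$. The remaining error is $O(\theta h^{-d/2}(1+\xi))$, where $\xi$ is the largest absolute value of $O(h^{-d})$ standard Gaussian variables. A union bound gives
\begin{equation}\label{eq:band}
\sup_{f\in\Sigma}\mathbb P\big(\|\overline f-f\|_\infty>\eps\big)\leq\theta
\end{equation}
for a known $\eps=\eps(\theta)\to0$. For $\Sigma(\alpha,L)$ we have $\eps\asymp(\theta^2\log(1/\theta))^{\alpha/(2\alpha+d)}$.

\medskip\noindent\textbf{Step 2 : image persistence.} Following \citet{BMT}, let $\widehat{\dgm(f)}$ be the diagram of the module
$$\lambda\longmapsto\operatorname{Im}\Big(H_1(\{\overline f\leq\lambda-\eps\})\to H_1(\{\overline f\leq\lambda+\eps\})\Big).$$
Its points are the $(a+\eps,b-\eps)$ with $(a,b)\in\dgm(\overline f)$ and $b-a>2\eps$.

\medskip\noindent\textbf{Step 2' : a plug-in alternative.} Consider the regular functions $g$ with values in $\eps\mathbb Z$ and $\|g-\overline f\|_\infty\leq2\eps$. One of them is $\eps\lceil\overline f/\eps\rceil$. By \eqref{eq:betti}, their total persistences are nonnegative multiples of $\eps$, so the smallest is attained. Let $\widetilde f$ be a minimizer, chosen as a function of $\overline f$. The idea of minimizing a measure of complexity over a confidence set goes back to \citet{Donoho}.

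\medskip\noindent\textbf{Computation.} Step 2 only requires the ordinary diagram of $\overline f$. We do not claim that Step 2' can be carried out efficiently.

\section{Convergence results}\label{sec:proofs}
\subsection{Main proof}
The signals of Theorem \ref{th:neg} are made of copies of one building block.

\begin{defi}\label{def:well}
An \textbf{obstructed well} is a continuous function $u:\R^d\to[0,1]$, equal to $1$ outside a compact set, such that:
\begin{itemize}
\item \textbf{P1.} For all $s<t$, the map $H_1(\{u\leq s\})\to H_1(\{u\leq t\})$ is zero.
\item \textbf{P2.} Every regular set $K$ with $\{u=0\}\subset K\subset\{u<1\}$ has $H_1(K)\neq0$.
\end{itemize}
\end{defi}

\begin{prp}\label{prp:five}
If $d\geq5$ and $0<\alpha<d-4$, there is an obstructed well with finite $\alpha$-Hölder norm.
\end{prp}

\begin{prp}\label{prp:four}
There is an obstructed well in dimension $d=4$.
\end{prp}

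The next proposition rules out such functions in low dimension, and is the key to Theorem \ref{th:pos}.

\begin{prp}\label{prp:three}
Let $f:[0,1]^d\to\R$ be continuous with $\pers(f)<\infty$. Suppose that $d\leq3$ or that $f$ is of class $C^d$. For all $s<t$, there is a regular set $K$ with
$$\cF_s\subset K\subset\cF_t\qquad\text{and}\qquad\dim H_1(K)\leq\frac1{t-s}\int_s^t\beta_f(\lambda)\,d\lambda .$$
\end{prp}

These propositions are proved in Sections \ref{sec:five}, \ref{sec:four} and \ref{sec:three}. We first deduce the theorems.

\begin{proof}[Proof of Theorem \ref{th:neg}]
If $d\geq5$, fix $0<\alpha<d-4$ and take $u$ from Proposition \ref{prp:five}. If $d=4$, take $u$ from Proposition \ref{prp:four} and put $\alpha=1$ in the formulas below. After an affine change of variables, $1-u$ is supported in $(0,1)^d$.

For $j\geq j_0$, the slab $\{1/(j+1)<x_1<1/j\}$ of the unit cube contains $n_j\geq c2^{jd}/j^2$ disjoint closed cubes of side $2^{-j}$. Let $\kappa_j=\kappa2^{-j\alpha}$, with $\kappa>0$. On each such cube $z+[0,2^{-j}]^d$, set
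$$f(x)=\kappa_j\big(u(2^j(x-z))-1\big),$$
and set $f=0$ elsewhere. Since $\kappa_j\to0$, the function $f$ is continuous. For $d\geq5$, the summands have disjoint supports and $\alpha$-Hölder norm $O(\kappa)$, and their derivatives of order less than $\alpha$ tend uniformly to zero. So $f\in\Sigma(\alpha,L)$ when $\kappa$ is small enough.

For $t<0$, the set $\cF_t$ is a finite disjoint union of rescaled sublevel sets of $u$. For $t\geq0$, it is the cube. By \textbf{P1}, all the maps $H_1(\cF_s)\to H_1(\cF_t)$ with $s<t$ vanish, so $\dgm(f)=\emptyset$.

Let $g$ be regular with $\|g-f\|_\infty\leq\delta$, where $\delta$ is small, and let $j$ be the largest integer with $\kappa_j\geq4\delta$. For $-3\kappa_j/4<\lambda<-\kappa_j/4$ we have
$$\{f\leq-\kappa_j\}\subset\{g\leq\lambda\}\subset\{f<0\}.$$
The last set is a disjoint union of open sets, one in each small cube. So, for almost every such $\lambda$, the part of $\{g\leq\lambda\}$ in each cube of side $2^{-j}$ is a regular set to which \textbf{P2} applies. Hence $\dim H_1(\{g\leq\lambda\})\geq n_j$, and \eqref{eq:betti} gives
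$$d_W\big(\dgm(g),\dgm(f)\big)=\tfrac12\pers(g)\geq\tfrac14n_j\kappa_j .$$
Since $2^{-j\alpha}\asymp\delta$, this is \eqref{eq:main}. As $\alpha<d$, the bound tends to infinity when $\delta\to0$, which gives the statement about estimators.
\end{proof}

For $\alpha\leq1$, the exponent in \eqref{eq:main} is optimal. Indeed, $\overline f$ is then a histogram with $O(\eps^{-d/\alpha})$ cells, so its diagram has $O(\eps^{-d/\alpha})$ points. When $\dgm(f)=\emptyset$ and $\|\overline f-f\|_\infty\leq\eps$, they all have lifetime at most $2\eps$, and the error is $O(\eps^{1-d/\alpha})$. At the signal of Theorem \ref{th:neg}, an estimator that is as accurate as the histogram therefore improves on its diagram by at most a factor of order $\log^2(1/\eps)$.

\begin{proof}[Proof of Theorem \ref{th:pos}]
By \eqref{eq:band}, we may assume $\|\overline f-f\|_\infty\leq\eps$.

(i) Take the matching between $\dgm(f)$ and $\dgm(\overline f)$ given by stability. The unmatched points of $\dgm(\overline f)$ do not contribute to $\widehat{\dgm(f)}$. Suppose $(a,b)\in\dgm(f)$ is matched with a point $(a',b')$ such that $b'-a'>2\eps$. Then $(a'+\eps,b'-\eps)$ has both coordinates in $[a,b]$ and lies within $2\eps$ of $(a,b)$. We match these two points. Every other point of $\dgm(f)$ has lifetime at most $4\eps$, and we leave it unmatched. In both cases the cost is at most $\min(b-a,2\eps)$.

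(ii) For $j\in\mathbb Z$, let $K_j$ be given by Proposition \ref{prp:three} with $s=j\eps$ and $t=(j+1)\eps$. These sets increase with $j$. The function $g(x)=\min\{j\eps:x\in K_j\}$ is regular and satisfies $\|g-f\|_\infty\leq\eps$. Moreover
$$\pers(g)=\eps\sum_j\dim H_1(K_j)\leq\pers(f).$$
So $g$ is a candidate in Step 2', and we obtain $\pers(\widetilde f)\leq\pers(f)$ and $\|\widetilde f-f\|_\infty\leq\delta:=3\eps$.

Let $n$ be the number of points of $\dgm(f)$ with lifetime greater than $2\delta$, and let $S$ be the sum of the other lifetimes. By stability, the $n$ points are matched with points of $\dgm(\widetilde f)$ at a cost of at most $n\delta$, and each lifetime changes by at most $2\delta$. Since $\pers(\widetilde f)\leq\pers(f)$, the remaining points of $\dgm(\widetilde f)$ have total lifetime at most $S+2n\delta$. Leaving all remaining points unmatched gives
$$d_W\big(\dgm(\widetilde f),\dgm(f)\big)\leq n\delta+\frac S2+\frac{S+2n\delta}2=\pers_{2\delta}(f)\leq6\pers_\eps(f).\qedhere$$
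\end{proof}

\begin{crl}
The following statement holds if and only if $d\leq3$: for every $\omega$, there is a plug-in estimator that is consistent, both in sup norm for the signal and in $d_W$ for the diagram, at every $f\in\Sigma(\omega)$ with $\pers(f)<\infty$. In every dimension, $\widehat{\dgm(f)}$ is consistent at all these signals.
\end{crl}
\begin{proof}
If $\pers(f)<\infty$, then $\pers_\eps(f)\to0$ by dominated convergence, and Theorem \ref{th:pos} applies. For $d\geq4$, take for $\omega$ the modulus of continuity of the signal of Theorem \ref{th:neg}.
\end{proof}

\subsection{Proof of Proposition \ref{prp:five}}\label{sec:five}
We construct a manifold $Z\subset\R^d$ whose addition to a sublevel set kills one loop and creates another. It contains a chain of $m$ disjoint copies of itself, each of which kills the loop created by the previous one. Adding these copies one at a time divides the lifetimes by $m$, and repeating this inside every copy reduces them to zero. The fundamental group of $Z$ prevents a regular set from killing the last loop.

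The endomorphism below is a two-sided version of the one used by \citet{Dydak} and \citet{FH} to construct a homotopy idempotent that does not split. The self-similar iteration is in the spirit of \citet{Whitney}.

\begin{lmm}\label{lmm:group}
There are a finitely presented group $G$, elements $\tau,\gamma\in G$ and an endomorphism $\Phi$ of $G$ such that:
\begin{itemize}
\item[(a)] the abelianization of $G$ is generated by $\tau$, and $\gamma\in[G,G]$;
\item[(b)] $\Phi(\tau)$ and $\Phi(\gamma)$ are conjugate to $\gamma$;
\item[(c)] every finitely generated subgroup containing a conjugate of $\gamma$ surjects onto $\mathbb Z$.
\end{itemize}
\end{lmm}
\begin{proof}
Thompson's group $\mathbf F$ consists of the increasing piecewise linear homeomorphisms of $[0,1]$ with dyadic breakpoints and slopes in $2^{\mathbb Z}$. It is finitely presented, and $[\mathbf F,\mathbf F]$ consists of the elements equal to the identity near $0$ and $1$ \citep[Theorems 3.4 and 4.1]{CFP}.

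Let $\iota(x)=x/2+1/4$. For $g\in\mathbf F$, let $\varphi(g)$ be $\iota g\iota^{-1}$ on $[1/4,3/4]$ and the identity elsewhere. Then $\varphi$ is an injective homomorphism from $\mathbf F$ to $[\mathbf F,\mathbf F]$. Let $g_0\in\mathbf F$ have breakpoints $\frac18,\frac14,\frac34,\frac78$ and successive slopes $2,1,\frac12,1,2$. It agrees with $\iota$ on $[1/4,3/4]$, so
\begin{equation}\label{eq:conj}
g_0\,\varphi(g)\,g_0^{-1}=\varphi(\varphi(g))\qquad\text{for all }g\in\mathbf F .
\end{equation}
Define
$$G=\big\langle\,\mathbf F,\tau\ \big|\ \tau g\tau^{-1}=\varphi(g)\text{ for }g\in\mathbf F\,\big\rangle ,$$
and let $\gamma$ be the image of $g_0$ in $G$. It suffices to impose the new relations on generators of $\mathbf F$, so $G$ is finitely presented. In the abelianization we have $g=\varphi(g)=0$ for all $g\in\mathbf F$, which gives (a).

By \eqref{eq:conj}, there is a homomorphism $\rho:G\to\mathbf F$ with $\rho(g)=\varphi(g)$ and $\rho(\tau)=g_0$. Let $\Phi$ be $\rho$ followed by the natural map $\mathbf F\to G$. Then $\Phi(\tau)=\gamma$ and $\Phi(\gamma)=\tau\gamma\tau^{-1}$, which gives (b).

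Finally, $\rho(\gamma)=\varphi(g_0)\neq1$. So $\rho$ maps a subgroup as in (c) onto a nontrivial finitely generated subgroup $\Gamma\subset\mathbf F$. Let $p<1$ be the largest number such that all the generators of $\Gamma$ fix $[0,p]$ pointwise. There are finitely many generators and they are piecewise linear, so one of them has right derivative different from $1$ at $p$. The base-two logarithm of this derivative is a nonzero homomorphism $\Gamma\to\mathbb Z$.
\end{proof}

A $2$-handlebody is a compact smooth manifold built from a ball and handles of index $1$ and $2$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lmm}\label{lmm:embed}
Let $d\geq5$. Every continuous map from a parallelizable $d$-dimensional $2$-handlebody to a parallelizable $d$-manifold without boundary is homotopic to a smooth embedding.
\end{lmm}

\begin{lmm}\label{lmm:extend}
Let $A\subset\R^d$ be a closed subset that is a smooth $d$-dimensional submanifold with compact boundary. Let $v$ be a smooth $[0,1]$-valued function on a neighborhood of $A$. Suppose that near each point of $\partial A$ there is a smooth vector field that points strictly out of $A$ and annihilates $v$. Then there is a smooth $w':\R^d\to[0,1]$, equal to $v$ near $A$, such that for all $t<1$ the set $\{w'\leq t\}$ deformation retracts onto $A\cap\{v\leq t\}$. The deformation only moves points outside $A$, along paths that avoid $\inte A$.
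\end{lmm}

\begin{proof}[Proof of Proposition \ref{prp:five}]
\textbf{Step 1 : the manifold and its copies.} Build a $4$-dimensional $2$-handlebody $V$ from a finite presentation of $G$, with orientable $1$-handles. Since $\pi_1(SO(2))\to\pi_1(SO(4))$ is onto, the $2$-handles can be framed so that $V$ is parallelizable. Let $P=V\times[0,1]^{d-4}$, and let $Z$ be $P$ with its corners rounded. It is a parallelizable $2$-handlebody with $\pi_1(Z)=G$. By Lemma \ref{lmm:embed}, we may assume $Z\subset\R^d$.

Since $Z$ has the homotopy type of a $2$-complex, $\Phi$ is induced by a map $Z\to\inte P$. By Lemma \ref{lmm:embed}, it is induced, up to conjugacy, by a smooth embedding $e:Z\to\inte P$. Fix also a smooth embedding $e':P\to\inte Z$ inducing the identity of $G$, obtained by shrinking $P$.

Let $q\geq2$ be an integer, to be chosen, and let $m=q^{d-4}$. Divide $[0,1]^{d-4}$ into $m$ cubes of side $1/q$. Let $s_i:P\to P$ be the identity on $V$ and the homothety onto the $i$-th cube on the second factor. The embeddings
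$$h_i=e'\circ s_i\circ e:Z\to\inte Z,\qquad1\leq i\leq m,$$
have disjoint images, and each induces $\Phi$ up to conjugacy.

For a smooth $\psi$ with compact support in $\inte Z$, put
$$T\psi=\frac1m\sum_{i=1}^m\psi\circ h_i^{-1},$$
each term being extended by zero. The terms have disjoint supports, and $e$ and $e'$ do not depend on $q$. By the chain rule, there is a constant $C$ independent of $q$ with
$$\|T\psi\|_{C^k}\leq C\,q^{k-(d-4)}\|\psi\|_{C^k},\qquad0\leq k\leq\lceil\alpha\rceil .$$
Iterating, and then interpolating between $k=\lceil\alpha\rceil-1$ and $k=\lceil\alpha\rceil$, we bound the Hölder norm:
\begin{equation}\label{eq:contract}
\|T^n\psi\|_{C^\alpha}\leq C_\psi\big(Cq^{\alpha-(d-4)}\big)^n .
\end{equation}
As $\alpha<d-4$, we can fix $q$ so that $Cq^{\alpha-(d-4)}\leq1/2$.

\medskip\noindent\textbf{Step 2 : joining the copies.} Turning the handles upside down, $Z$ is obtained from a collar of $\partial Z$ by attaching handles of index at least $d-2\geq3$. So $\partial Z$ is connected and $\pi_1(\partial Z)=G$. Choose disjoint smooth circles $N,N'\subset\partial Z$ representing $\gamma$ and $\tau$. By Lemma \ref{lmm:group}(a),
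\begin{equation}\label{eq:homology}
N'\text{ generates }H_1(Z),\qquad N\text{ is zero in }H_1(Z).
\end{equation}

For the same reason, $Z_0=Z\setminus\bigcup_ih_i(\inte Z)$ is connected and $\pi_1(Z_0)\to\pi_1(Z)$ is an isomorphism. By Lemma \ref{lmm:group}(b), the circles $N$, $h_i(N)$ and $h_i(N')$ in $\partial Z_0$ are all freely homotopic in $Z$, hence in $Z_0$. Since $d\geq5$, general position gives disjoint smooth annuli $R_1,\dots,R_m$, properly embedded in $Z_0$ and transverse to its boundary, with
$$\partial R_1=N\cup h_1(N),\qquad\partial R_i=h_{i-1}(N')\cup h_i(N)\quad(2\leq i\leq m).$$

\medskip\noindent\textbf{Step 3 : two smooth functions.} Fix a smooth nonincreasing $\eta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Let $r\in(-1,1)$ be the coordinate of a two-sided collar of $\partial Z$. Let $y$, with $|y|<1$, be the normal coordinate of a tubular neighborhood of $N$ in $\partial Z$ that misses $N'$. Set
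$$w=1-\eta(|y|)\,\eta(|r|)$$
where these coordinates are defined, and $w=1$ elsewhere. Then $w=0$ near $N$, $w=1$ near $N'$, and $w$ does not depend on $r$ near $\partial Z$. For $0\leq t<1$, write $S_t=\{w\leq t\}$. Contracting $r$ and then $y$ shows that
\begin{equation}\label{eq:retract}
S_t\text{ and }S_t\cap Z\text{ deformation retract onto }S_t\cap\partial Z,\text{ and this set onto }N .
\end{equation}

Extend each $h_i$ to a neighborhood of $Z$, and define
$$v=\begin{cases}
w&\text{near }\R^d\setminus\inte Z,\\
(i-1+w\circ h_i^{-1})/m&\text{near }h_i(Z),\\
(i-1)/m&\text{near }R_i.
\end{cases}$$
If the neighborhoods are small, they overlap only near the circles of $\partial R_i$, where each applicable formula gives the constant $(i-1)/m$. So $v$ is well defined and smooth.

Let $A$ be the union of $\R^d\setminus\inte Z$, the sets $h_i(Z)$ and thin closed tubular neighborhoods of the $R_i$ in $Z_0$. Round its corners inside the regions where $v$ is constant. Near each point of $\partial A$, either $v$ is constant, or $\partial A$ coincides with $\partial Z$ or some $h_i(\partial Z)$ and $v$ is constant along the corresponding collar lines. So Lemma \ref{lmm:extend} applies. It gives a smooth $w'$ such that $\psi=w'-w$ has compact support in $\inte Z$, and
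\begin{equation}\label{eq:selfsim}
w'\circ h_i=\frac{i-1+w}m\qquad\text{on }Z .
\end{equation}
We claim that
\begin{equation}\label{eq:local}
h_i(N)\text{ generates }H_1\big(Z\cap\{w'\leq t\}\big)\qquad\text{for }\frac{i-1}m\leq t<\frac im .
\end{equation}
Indeed, by Lemma \ref{lmm:extend}, this set deformation retracts onto the union of
$$S_t\cap\partial Z,\quad R_1,\quad h_1(Z),\quad R_2,\quad\dots,\quad h_{i-1}(Z),\quad R_i,\quad h_i(S_{mt-i+1}\cap Z),$$
with the annuli thickened. Consecutive pieces meet in a tubular neighborhood of a circle, and the other pairs are disjoint. By \eqref{eq:homology} and \eqref{eq:retract}, its first homology is generated by the circles $h_j(N)$, $j\leq i$, and $h_j(N')$, $j<i$. For $j<i$, the circle $h_j(N')$ is homologous to $h_{j+1}(N)$ through $R_{j+1}$, and $h_j(N)$ bounds in $h_j(Z)$. This proves \eqref{eq:local}.

\medskip\noindent\textbf{Step 4 : iteration.} Define
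$$u_n=w+\sum_{k=0}^{n-1}T^k\psi,\qquad u=\lim_{n\to\infty}u_n .$$
By \eqref{eq:contract}, the limit exists in Hölder norm. For a word $a\in\{1,\dots,m\}^n$, let
$$h_a=h_{a_1}\circ\dots\circ h_{a_n},\qquad t_a=\sum_{k=1}^n(a_k-1)m^{-k}.$$
The $m^n$ sets $h_a(Z)$ are disjoint, and $u_{n+1}=u_n$ outside their interiors. By induction from \eqref{eq:selfsim}, we have on $Z$
\begin{equation}\label{eq:cells}
u_n\circ h_a=t_a+m^{-n}w,\qquad u_{n+1}\circ h_a=t_a+m^{-n}w' .
\end{equation}
In particular, $u$ takes values in $[0,1]$. It equals $w$ outside $\inte Z$.

\medskip\noindent\textbf{Step 5 : proof of P1.} We show by induction on $n$ that
\begin{equation}\label{eq:induct}
h_a(N)\text{ generates }H_1(\{u_n\leq t\})\qquad\text{for }t_a\leq t<t_a+m^{-n}.
\end{equation}
For $n=0$, this follows from \eqref{eq:retract}. Assume it for $n$, and put
$$t'=m^n(t-t_a),\qquad O=\{u_n\leq t\}\setminus h_a(\inte Z).$$
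By \eqref{eq:cells} and \eqref{eq:retract}, the set $\{u_n\leq t\}$ deformation retracts onto $O$. So $h_a(N)$ generates $H_1(O)$.

Let $b\neq a$ be another word of length $n$. On $h_b(Z)$, both $u_n$ and $u_{n+1}$ take values in $[t_b,t_b+m^{-n}]$. This interval is contained either in $(-\infty,t]$ or in $(t,\infty)$. Therefore
$$\{u_{n+1}\leq t\}=O\cup h_a\big(Z\cap\{w'\leq t'\}\big).$$
The two pieces meet in $h_a(S_{t'}\cap\partial Z)$, which is path-connected and has a collar in the second piece. The second piece contains $h_a(N)$, so its first homology generates that of the union. By \eqref{eq:local}, the latter is generated by $h_a\circ h_i(N)$, where $(i-1)/m\leq t'<i/m$. This is \eqref{eq:induct} for $n+1$.

The circle $h_a(N)$ bounds in $h_a(Z)\subset\{u_n\leq t_a+m^{-n}\}$. So the map
$$H_1(\{u_n\leq t\})\to H_1(\{u_n\leq t+m^{-n}\})$$
is zero for $t\in[0,1)$, and it is trivially zero for other $t$. Given $s<t$, take $n$ so large that $\delta=\|u-u_n\|_\infty$ satisfies $2\delta+m^{-n}\leq t-s$. Then
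$$\{u\leq s\}\subset\{u_n\leq s+\delta\}\subset\{u_n\leq s+\delta+m^{-n}\}\subset\{u\leq t\},$$
and \textbf{P1} follows.

\medskip\noindent\textbf{Step 6 : proof of P2.} We have $u=0$ on $N$. The set $\{u<1\}$ lies in the union $Z^+$ of $Z$ and its outer collar, and $\pi_1(Z^+)=G$. Let $K$ be as in \textbf{P2}, and let $K_0$ be its path component containing $N$. Since $K$ is regular, $\pi_1(K_0)$ is finitely generated. Its image in $G$ contains a conjugate of $\gamma$. By Lemma \ref{lmm:group}(c), $\pi_1(K_0)$ surjects onto $\mathbb Z$, and so $H_1(K)\neq0$ over every field.
\end{proof}

\subsection{Proof of Proposition \ref{prp:four}}\label{sec:four}
We use a cut-and-paste argument of the kind that detects exotic $\R^4$'s. Furuta's theorem was used in related ways, to study the ends of open $4$-manifolds, by \citet{Taylor} and \citet{BE}.

\begin{proof}[Proof of Proposition \ref{prp:four}]
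Let $E$ be a K3 surface and let $U\subset E$ be the open set of Section \ref{sec:back}. Through its smooth embedding, we also regard $U$ as an open subset of $\R^4\subset S^4$, with compatible orientations. Let $p:U\to\R^2$ be the second coordinate of a homeomorphism $U\to S^2\times\R^2$. Set
$$u=\min(1,|p|)\ \text{ on }U,\qquad u=1\ \text{ on }\R^4\setminus U .$$
The set $\{|p|\leq1\}$ is compact in $U$, so $u$ is continuous. For $0\leq t<1$, the set $\{u\leq t\}$ is homeomorphic to $S^2$ or to $S^2\times D^2$. This gives \textbf{P1}.

Let $K$ be as in \textbf{P2}. It is a regular subset of $U$ containing the core sphere. So it suffices to prove that $b_1(X)\geq1$ for every compact connected smooth $4$-dimensional submanifold $X\subset U$ containing the core sphere. Here and below, homology is rational. This is enough, since the first Betti number over any field is at least the rational one. Suppose that $b_1(X)=0$.

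We first make $\partial X$ connected. Since $U$ is simply connected, each component of $\partial X$ separates $U$. So each component $D$ of $U\setminus\inte X$ has connected boundary. The Mayer--Vietoris sequence in $U$ shows that $H_1(\partial D)\to H_1(D)$ is onto. Adding the compact components $D$ to $X$ therefore preserves $b_1(X)=0$. As $U$ has one end, only one component remains, and $\partial X$ is now connected. By duality, $b_3(X)=0$. Writing $k=b_2(X)$, we get $\chi(X)=1+k$.

Let $A=E\setminus\inte X$ and $B=S^4\setminus\inte X$. Glue them along $\partial X$ to obtain a closed connected smooth manifold
$$M=A\cup(-B).$$
Being simply connected, $U$ has only one spin structure. So the spin structures of $E$ and $S^4$ agree near $\partial X$, and $M$ is spin. By additivity of the signature and of the Euler characteristic,
$$\sigma(M)=\big(-16-\sigma(X)\big)+\sigma(X)=-16,\qquad\chi(M)=24+2-2\chi(X)=24-2k .$$

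The Mayer--Vietoris sequence in $S^4$ shows that $H_1(\partial X)\to H_1(B)$ is onto. Hence $b_1(M)\leq b_1(A)$. By duality, and since $H^3(E)=0$,
$$H_1(A)\cong H^3(E,X)\cong\operatorname{coker}\big(H^2(E)\to H^2(X)\big).$$
The last map is nonzero, because $X$ contains the core sphere. So $b_1(M)\leq k-1$, and
$$b_2(M)=\chi(M)-2+2b_1(M)\leq20 .$$
The theorem of Donaldson and Furuta gives $b_2(M)\geq22$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prp:three}}\label{sec:three}
For $d=3$, we normalize many level surfaces at once and use Kneser's counting argument to find a layer made of products. \citet{McMillan} used finiteness arguments of this type for acyclic subsets of $3$-manifolds.

\begin{proof}[Proof of Proposition \ref{prp:three}]
Let $\beta=(t-s)^{-1}\int_s^t\beta_f$. The set $\Lambda=\{\lambda\in(s,t):\beta_f(\lambda)\leq\beta\}$ has positive measure.

Suppose first that $f$ is $C^d$. By Sard's theorem, some $\lambda\in\Lambda$ is a regular value of the restriction of $f$ to every face of the cube, including the cube itself. Then $\cF_\lambda$ is regular and $\dim H_1(\cF_\lambda)=\beta_f(\lambda)$, so we take $K=\cF_\lambda$.

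Now let $d\leq3$. Choose $s<s'<t'<t$ such that $\Lambda\cap(s',t')$ is infinite. Triangulate the cube so that $f$ oscillates by less than $\min(s'-s,t-t')$ on each simplex. Let $\nu$ be the number of $d$-simplices, let $m=6\nu+1$, and choose
$$s'<\ell_0<\lambda_1<\ell_1<\dots<\lambda_m<\ell_m<t',\qquad\lambda_i\in\Lambda .$$
Let $X_i$ be the $\ell_i$-sublevel set of a generic piecewise linear function close enough to $f$. The frontiers of $X_0\subset\dots\subset X_m$ in the cube are disjoint properly embedded hypersurfaces. They are in general position with respect to the triangulation, and lie in $\{s'<f<t'\}$. For some $\eta>0$, we have $X_{i-1}\subset\cF_{\lambda_i-\eta}\subset\cF_{\lambda_i+\eta}\subset X_i$. Thus
\begin{equation}\label{eq:chain}
\cF_s\subset X_0,\qquad X_m\subset\cF_t,\qquad\operatorname{rank}\big(H_1(X_{i-1})\to H_1(X_i)\big)\leq\beta\quad(1\leq i\leq m).
\end{equation}

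If $d=2$, let $K$ be the union of $X_0$ and those bounded components of $\R^2\setminus X_0$ that are contained in $X_1$. By Alexander duality, $\dim H_1(K)$ is the rank of $H_1(X_0)\to H_1(X_1)$, which concludes this case.

If $d=3$, apply the normalization theorem to the union of the frontiers. Each move changes the sets $X_i$ and keeps them nested. We check that it preserves \eqref{eq:chain}. An isotopy does not change the ranks. Any other move replaces a single $X_i$ by a set $X_i'$, in one of two ways.
\begin{itemize}
\item It cuts $X_i$ along a disc, or removes a component of $X_i$ that is a ball. Then $X_i'\subset X_i$, and $H_1(X_i')\to H_1(X_i)$ is injective. The rank of the map from $H_1(X_{i-1})$ is unchanged, and the rank of the map to $H_1(X_{i+1})$ does not increase.
\item It adds to $X_i$ a ball attached along an annulus, a disc or a sphere. Then $X_i\subset X_i'$, and $H_1(X_i)\to H_1(X_i')$ is onto. The rank of the map to $H_1(X_{i+1})$ is unchanged, and the rank of the map from $H_1(X_{i-1})$ does not increase.
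\end{itemize}
For the inclusions, consider a tetrahedron that meets $\cF_s$ or $\{f>t\}$. It misses the initial surface. So its edges miss the final surface and, since that surface is normal, so does the whole tetrahedron. Its vertices have not changed sides. Hence \eqref{eq:chain} holds after normalization.

The normal surface cuts the tetrahedra into pieces, of which at most $6\nu<m$ are not product regions between parallel discs. So some layer $X_i\setminus X_{i-1}$ consists only of product regions. Each component of its closure is an interval bundle over a connected surface $S$, with the endpoints of the fibers on the two frontiers. A properly embedded connected surface in a ball separates it, so the bundle is a product $S\times[0,1]$.

Let $K$ be the union of $X_{i-1}$ and the components that have both ends on $X_{i-1}$. It is a compact polyhedron between $\cF_s$ and $\cF_t$. We obtain $X_i$ from $K$ by attaching collars and adding disjoint components, so $H_1(K)\to H_1(X_i)$ is injective.

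On the other hand, build $K$ from $X_{i-1}$ one component at a time. Since $S\times\{1/2\}$ separates the cube, the two ends of $S\times[0,1]$ are attached to different components of the current set. So $H_1(X_{i-1})\to H_1(K)$ is onto. It follows that
$$\dim H_1(K)=\operatorname{rank}\big(H_1(X_{i-1})\to H_1(X_i)\big)\leq\beta .\qedhere$$
\end{proof}

\section{Discussion}
An estimator based on image persistence does not need to realize its answer as the homology of a set. From dimension four on, no denoiser can make up for this advantage. In dimensions two and three, a suitable denoiser satisfies the same oracle inequality.

Each ingredient of Theorem \ref{th:neg} is needed. For the bottleneck distance, stability makes every uniformly consistent plug-in estimator consistent. If $\widehat f$ need not approximate $f$, one can manufacture a function whose diagram is $\widehat{\dgm(f)}$. If $\widehat f$ need not be regular, one can nearly minimize total persistence over all continuous functions in the confidence band, and $f$ itself is then a candidate. The theorem can thus be read as a Lavrentiev phenomenon for topological regularization. On a small sup-norm ball around $f$, the infimum of total persistence is zero over continuous functions, while over smooth or piecewise linear functions it tends to infinity as the ball shrinks.

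The example in dimension four also gives a piecewise constant one. Let $f$ be $0$ on $\{u\leq1/2\}\cong S^2\times D^2$ and $1$ elsewhere, so that $\dgm(f)=\emptyset$. Suppose that a regular $g$ is within $1/4$ of $f$ on $\{u=0\}\cup\{u=1\}$, a set at positive distance from the discontinuities. Then $\pers(g)\geq1/2$, by \textbf{P2} and \eqref{eq:betti}.

Several questions remain. We have determined the critical dimension for continuous signals, but not the critical Hölder exponent: the range $d-4\leq\alpha\leq d$ is open for $d\geq4$. In particular, we do not know a Hölder example in dimension four. Our results concern degree one and the $1$-Wasserstein distance. The examples have nonempty diagrams in other degrees, and we do not know whether a similar separation holds for the $p$-Wasserstein distances with $1<p<\infty$. Finally, it would be useful to know whether, in dimension three, an estimator with the guarantees of $\widetilde f$ can be computed in polynomial time.

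\appendix
\section{Proofs of Lemmas \ref{lmm:embed} and \ref{lmm:extend}}\label{app}
\begin{proof}[Proof of Lemma \ref{lmm:embed}]
Let $Z$ be the handlebody. Both tangent bundles are trivial, so the map is covered by a fiberwise isomorphism of tangent bundles. A map from an open manifold with this property is homotopic to a submersion \citep{Phillips}. So its restriction to $\inte Z$ is homotopic to a local diffeomorphism.

The cores of the handles give a finite $2$-complex $Q\subset\inte Z$ such that $Z$ can be isotoped into any neighborhood of $Q$. Since $2+2<d$, a generic compactly supported $C^1$-small perturbation of the local diffeomorphism is injective on $Q$, and it is still a local diffeomorphism. It is therefore an embedding on a neighborhood of $Q$. Composing with an isotopy of $Z$ into this neighborhood proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:extend}]
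Both conditions on the vector field are preserved by convex combinations. So a partition of unity gives one such field on a neighborhood of $\partial A$. After rescaling, its flow defines an outer collar $\partial A\times[0,1]$, with $\partial A=\partial A\times\{0\}$, on which $v(x,r)=v(x,0)$. With $\eta$ as in Section \ref{sec:five}, let $w'=v$ on $A$, let
$$w'(x,r)=1-\eta(r)\big(1-v(x,0)\big)$$
on the collar, and let $w'=1$ elsewhere. This function is smooth, equals $v$ near $A$, and is nondecreasing in $r$. For $t<1$, contracting $r$ to $0$ gives the required deformation retraction of $\{w'\leq t\}$.
\end{proof}
\end{document}
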